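# Stationary Averages without Time Reversal: The Number of Wells Sets the Quantum Query Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Claudon, Piquemal and Monmarché proposed to accelerate metastable nonreversible Markov chains without simulating their time-reversal, by using the quantum walk of a power of the kernel. We determine what can be achieved from the one-step kernel itself. Consider chains with a fixed number $m\geq2$ of wells, local relaxation time $s$ and mixing time at most $\tau$, where $2\le s\le\tau/\ln^3\tau$. In the black-box model, estimating a bounded stationary average to a small fixed accuracy takes
$$\tilde\Theta\big(\tau\,(s/\tau)^{2^{1-m}}\big)$$
quantum queries in the worst case. The exponent of $\tau$ is thus $1/2,\,3/4,\,7/8,\dots$ for two, three, four, … wells. The algorithm needs no warm start and no description of the wells. The lower bound holds even with a coherent warm start, and even when $O(s)$ steps make the chain reversible on $\pi$-average. Under the same promises, sampling takes $\Omega(\tau)$ queries. With the time-reversal and a warm start, both tasks cost $O(\sqrt{ms\tau})$.

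## Main

### 1. Introduction

Many slowly mixing Markov chains are metastable: they settle quickly in one of a few wells and seldom move between them. For reversible chains, quantum walks reflect through the stationary state in the square root of the relaxation time [2]. Out of equilibrium, one can usually simulate the kernel $P$ but not its time-reversal $P^\star$, which depends on the unknown stationary distribution $\pi$.

Claudon, Piquemal and Monmarché [1] observed that a power $P^j$ of a metastable kernel can be almost reversible long before the chain mixes. They call this property reversibility on $\pi$-average. When it holds, they build an approximate reflection through the stationary state from the quantum walk of $P^j$ alone. If one use of that walk is charged as $j$ steps, the cost is about $\sqrt{j\tau}$. However, $j$ coherent steps leave the intermediate states behind, whereas the walk of $P^j$ must not. This leads to our question.

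*How much of this speedup can be obtained from the one-step forward kernel?*

For a fixed number $m$ of wells (Definition 1) and fixed accuracy, we answer it by:

- estimating stationary averages with $\tilde O(\tau(s/\tau)^{2^{1-m}})$ queries (Proposition 1);
- constructing chains that satisfy the condition of [1] at $j=O(s)$, on which this cost is optimal up to logarithms and sampling admits no speedup (Propositions 2 and 3);
- showing that the time-reversal, together with a warm start, restores the exponent $1/2$ for every $m$ (Proposition 4).

The closest follow-up to [1] is by Drif [3]. It notes that oracles for powered kernels must be supplied separately, and keeps their cost as a parameter. Erasing a coherent history is known to be hard [4], but that does not constrain algorithms that only output a number. Quantum fast-forwarding beyond reversibility is studied on perturbed cycles in [5]. The lower bounds of [6] withhold the inverse of a circuit. We allow the inverse circuit and withhold only the kernel $P^\star$.

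Amplitude amplification has been applied to rare trajectories [7], and nested quantum estimators have been used to improve the dependence on accuracy [8]. Nested search also produces exponents involving $2^{-m}$ for multi-collisions [9]. We know of no earlier upper or lower bound in which the exponent of the mixing time depends on the number of wells.

### 2. Technical background

*a. Markov chains.* All kernels act on a finite set $\mathbb S$. For an ergodic kernel $P$, we set $P^\star(x,y)=\pi(y)P(y,x)/\pi(x)$. If the mixing time at precision $1/4$ is at most the integer $\tau$, then $d_{TV}(P^t(x,\cdot),\pi)\le2^{-\lfloor t/\tau\rfloor}$ [10]. For a distribution $\nu$, we write $\nu(f)$ for the mean of $f$ and $|\nu\rangle=\sum_x\sqrt{\nu(x)}|x\rangle$.

*b. Oracles.* The forward oracle is a unitary satisfying $O_P|x,0\rangle=|x\rangle|P(x,\cdot)\rangle$. Algorithms must work for every such unitary. An observable $f:\mathbb S\to[0,1]$ is given by an evaluation oracle. A *query* is one use of either oracle or of its inverse, possibly controlled. The Szegedy operator of $P$ used in [1] costs two queries.

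*c. Reversibility on $\pi$-average.* The flat discriminant of $P^j$ is the symmetric matrix $D_j(x,y)=\sqrt{P^j(x,y)P^j(y,x)}$. Suppose it is primitive, with leading eigenvalue $\lambda_{\max}$. The geometric reversibilization $Q_j$ is a reversible kernel similar to $D_j/\lambda_{\max}$, and $\gamma(Q_j)$ denotes its absolute spectral gap. The condition of [1] is
$$1-\langle\pi|D_j|\pi\rangle\ll\gamma(Q_j).$$
Under it, Proposition 3 of [1] reflects through a state close to $|\pi\rangle$ with $\tilde O(\gamma(Q_j)^{-1/2})$ uses of the Szegedy operator of $P^j$.

*d. Wells.* Throughout, $m\ge2$ is fixed, $\Lambda=\ln\tau$, and $s$ is an integer with $2\le s\le\tau/\Lambda^3$. Constants may depend on $m$, except in Proposition 4. The notation $\tilde O$ hides powers of $\Lambda$, and $o(1)$ refers to $\tau\to\infty$.

**Definition 1.** The class $\mathcal M_m(s,\tau)$ consists of the ergodic kernels $P$ with mixing time at most $\tau$ that have the following property. There are distributions $\nu_0,\dots,\nu_{m-1}$, functions $c_a\ge0$, and a kernel $K$ whose rows are within total variation $\tau^{-2}$ of those of $P^s$, such that for all $x$ and $a$,
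$$K(x,\cdot)\ge\sum_bc_b(x)\nu_b,\qquad\sum_bc_b(x)\ge\frac9{10},\qquad\nu_a(c_a)\ge1-\Lambda^{-2}.$$

In words, $s$ steps usually bring the chain to one of $m$ local equilibria, and each of these lasts noticeably longer than $s$. The rates between wells may have very different orders of magnitude and need not satisfy detailed balance.

Quasi-stationary distributions $\nu_a$ on disjoint sets $E_a$, the setting of [1], give the standard example. Let $s$ be even, and let $c_a(x)$ be the probability of spending the time interval $[s/2,s]$ in $E_a$. The first condition holds if, from every state of $E_a$, the law at time $s/2$ conditioned on no exit is within $\tau^{-2}$ of $\nu_a$. The other two say that the sets are entered quickly and left slowly.

*e. Amplitude estimation and amplification.* We use two results of [11] about a procedure that succeeds with probability $p$.

- With $O(n\log(1/\delta))$ uses, one estimates $p$ to within $O(\sqrt p/n+1/n^2)$, except with probability $\delta$.
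- With $O(p_0^{-1/2}\log(1/\delta))$ uses, one finds a successful outcome, except with probability $\delta$, whenever $p\ge p_0$. Moreover, $n$ amplification rounds multiply the probability of each successful outcome by at most $(2n+1)^2$.

Subroutines are made unitary by deferring their measurements.

### 3. Nested amplitude estimation over the wells

We first describe the algorithm informally. Suppose that a classifier of cost $T$ tells certain groups of wells apart. A trajectory of length $T$ contains a given transition of rate $1/\tau$ with probability about $T/\tau$. Amplitude estimation therefore measures the rates into each group at cost $T\sqrt{\tau/T}=\sqrt{T\tau}$. This is a quantum counterpart of parallel replica dynamics [12].

These rates form a finer classifier, since they separate wells of the same group that have different futures. The local mean of $f$ provides the first classifier, at cost $s$. The successive costs are
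$$s,\qquad s^{1/2}\tau^{1/2},\qquad s^{1/4}\tau^{3/4},\qquad\dots$$
As in Moore's partition refinement for automata [13], the groups stop splitting after $m-2$ refinements. One more round gives the rates between the final groups, and these determine $\pi(f)$.

**Proposition 1.** Fix $m\geq2$ and $\epsilon>0$. There is a quantum algorithm that, given $s$, $\tau$, any starting state, and oracles for $P\in\mathcal M_m(s,\tau)$ and $f$, estimates $\pi(f)$ to within $\epsilon$ with probability at least $2/3$. It makes $\tilde O(\tau(s/\tau)^{2^{1-m}})$ queries.

The algorithm only uses $O_P$ to draw transitions. It therefore also works with a simulator that leaves garbage.

### 4. Chains with hidden wells

Our hard instances place $m$ wells on a line and give the states random names. The observable recognizes only the last well. These chains have the properties that the method of [1] calls for.

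**Proposition 2.** For fixed $m\ge2$ and large $\tau$, there is a family $\mathcal H\subset\mathcal M_m(s,\tau)$, on a common state space of size $\tau^{O(1)}$, whose kernels have the following properties.

1. The uniform superposition has squared overlap at least $1/3$ with $|\pi\rangle$.
2. For a constant $A_m$ and all $A_ms\le j\le\tau$, the matrix $D_j$ has positive entries, and
$$1-\langle\pi|D_j|\pi\rangle=O(s/\tau),\qquad\gamma(Q_j)=\Omega(j/\tau).$$

If $j$ is a large multiple of $s$ and the walk of $P^j$ is charged as $j$ queries, the method of [1] estimates and samples on $\mathcal H$ at cost $\tilde O(\sqrt{s\tau})$. The next result gives lower bounds on the true costs.

**Proposition 3.** On the same family $\mathcal H$:

1. Estimating $\pi(f)$ to within $1/10$ with probability $2/3$, for $f$ with values in $\{0,1\}$, requires $\Omega(\tau(s/\tau)^{2^{1-m}})$ queries.
2. Given only $O_P$, sampling within total variation $1/4$ of $\pi$ requires $\Omega(\tau)$ queries. So does implementing $2|\pi\rangle\langle\pi|-1$ to a sufficiently small constant error.

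The proof uses Zhandry's compressed oracle [14], in its version for product distributions [15]. We compare two compressed oracles through an approximate intertwiner, a strategy also used in [16]. Forest-shaped databases appear in [17].

The new ingredient is the choice of intertwiner. It attaches to each recorded forest a *damped* law of the hidden wells. The $i$-th change of well along a path is gradually suppressed as the algorithm explores $k_i$ steps beyond it. For suitable scales $k_1\gg k_2\gg\cdots\gg k_{m-1}$, the last well has weight zero, yet each query barely changes the damping.

### 5. The effect of the time-reversal

If $O_{P^\star}$ is also available, one can use the additive reversibilization $(P+P^\star)/2$. For general chains, its gap can be as small as order $\tau^{-2}$. A bounded number of wells gives a better estimate, by the mechanism behind the improved Cheeger inequality of [18].

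**Proposition 4.** For $P\in\mathcal M_m(s,\tau)$, the reflection $2|\pi\rangle\langle\pi|-1$ can be implemented to error $\epsilon\le1/2$ with $O(\sqrt{ms\tau}\log(1/\epsilon))$ queries to $O_P$ and $O_{P^\star}$. The implied constant is absolute. Given copies of a state with constant overlap with $|\pi\rangle$, sampling and estimation to fixed accuracy cost $O(\sqrt{ms\tau})$ queries.

### 6. Discussion

*a. Summary.* For stationary averages, the cost $\sqrt{s\tau}$ suggested by [1] is attainable from forward steps, up to logarithms, when there are two wells. It is unattainable in the worst case when there are three or more. The optimal exponent tends to $1$ as $m$ grows, so no polynomial speedup holds uniformly in the number of wells. For sampling, two wells already rule out a general speedup.

Proposition 3 of [1], which counts uses of the walk it is given, is unaffected. What fails in the one-step black-box model is the inference that early reversibility on $\pi$-average suffices for faster sampling.

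*b. Research directions.* We have not optimized the logarithmic factors or the dependence on $m$ and $\epsilon$. The lower bounds concern black-box kernels, and structured dynamics may evade them. Kinetic processes, whose time-reversal is obtained by flipping velocities, are one example.

## Methods

We take $\tau$ larger than a constant depending on $m$ and $\epsilon$. For bounded $\tau$, Proposition 1 follows by classical simulation.

### a. Balance equations

On a set of at most $m$ indices, take rates $q(a,b)\ge0$, killing rates $\kappa_a>0$ and sources $\beta_a\ge0$. Consider the system
$$z_b\Big(\kappa_b+\sum_{c\ne b}q(b,c)\Big)=\beta_b+\sum_{a\ne b}z_aq(a,b).\tag{1}$$
Write it as $zA=\beta$. The matrix $A$ has nonpositive off-diagonal entries and row sums $\kappa_a$. Hence $A^{-1}\ge0$ and $\|vA^{-1}\|_1\le\|v\|_1/\min_a\kappa_a$.

**Lemma 1.** Suppose $\sum_a\beta_a\le\kappa:=\min_a\kappa_a$ and $w\le1/2$. Let $z'$ solve (1) for nonnegative data satisfying, entrywise,
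$$|q'-q|\le wq+\delta,\qquad|\beta'-\beta|\le w\beta+\delta,\qquad|\kappa'_a-\kappa_a|\le w\kappa_a.$$
Then $|z'_b-z_b|=O(wz_b+\delta/\kappa)$.

**Proof.** Split the perturbation into a relative part and an additive part.

The relative part is classical [19]. Add an index $o$, with rate $\beta_b$ from $o$ to $b$ and rate $\kappa_b$ from $b$ to $o$. Then $(1,z)$ is an invariant measure. By the Markov chain tree theorem, $z_b$ is the total weight of spanning trees directed to $b$, divided by that of spanning trees directed to $o$. Both weights are polynomials of degree at most $m$ with nonnegative coefficients. So $z_b$ changes by a factor $1+O(w)$.

For the additive part, use $(z'-z)A'=\beta'-\beta+z(A-A')$ and $\|z\|_1=O(1)$. **End of proof.**

### b. The chain on the wells

Call $s$ steps a *block*. Let $\ell=\lceil1000\Lambda\rceil$ and $\lambda_*=s/(\tau\Lambda)$.

We realize $K$ by splitting [20]. From $x$, with probability $c_a(x)$, the chain *settles in $a$*: its next state is drawn from $\nu_a$, independently of the past. Otherwise it moves according to the remainder of $K(x,\cdot)$.

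Under $\mathbb P_a$, the chain settles in $a$ at time $0$. Let $\xi$ be the next settling time and $Y$ the corresponding well, and put $H(a,b)=\mathbb P_a(Y=b)$. Definition 1 gives $\mathbb P_a(\xi>t)\le10^{-t}$ and $\mathbb E_a\xi\le1+2\Lambda^{-2}$.

For $\lambda\in[\lambda_*,\Lambda^{-2}]$, let $Z$ be an independent time with $\mathbb P(Z=t)=\lambda(1-\lambda)^t$ for $t\geq0$. Define
$$G_\lambda=\mathbb E K^Z,\qquad M_\lambda=\lambda(\lambda+1-H)^{-1},\qquad\tilde M_\lambda(a,b)=\mathbb P_a(\text{settling in }b\text{ at time }Z).$$
The $m\times m$ matrix $M_\lambda$ is stochastic.

**Lemma 2.**

1. $\tilde M_\lambda(a,b)=(1+O(1/\Lambda))M_\lambda(a,b)+O(\tau^{-2})$.
2. If $g\ge0$ and $X\sim\nu_a$, then $|G_\lambda g(X)-\nu_aG_\lambda g|\le\nu_aG_\lambda g/\Lambda$ with probability at least $1-4/\Lambda$.
3. For every $a$, $\pi(f)=\sum_bM_{\lambda_*}(a,b)\nu_b(f)+O(1/\Lambda)$.

**Proof.** (1) Put $H_\lambda(a,b)=\mathbb E_a[(1-\lambda)^\xi;Y=b]$, so that $\tilde M_\lambda=\lambda\sum_{n\geq0}H_\lambda^n$. Row $a$ of this matrix solves (1) with
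$$q=H_\lambda,\qquad\beta=\lambda\delta_a,\qquad\kappa_b=1-\mathbb E_b(1-\lambda)^\xi\in[\lambda,\lambda(1+2\Lambda^{-2})].$$
Row $a$ of $M_\lambda$ solves (1) with $q=H$, the same $\beta$, and $\kappa_b=\lambda$. Since $0\le H-H_\lambda\le\lambda\ell H+10^{-\ell}$ entrywise, Lemma 1 applies.

(2) The function $h=G_\lambda g$ satisfies $h\ge(1-\lambda)Kh\ge(1-\lambda)\nu_a(h)\,c_a$. Therefore
$$\nu_a\big(|h-\nu_a(h)|\big)=2\nu_a\big((\nu_a(h)-h)_+\big)\le4\Lambda^{-2}\nu_a(h).$$
Markov's inequality concludes.

(3) We have $\nu_aG_{\lambda_*}\ge\sum_b\tilde M_{\lambda_*}(a,b)\nu_b$. By part 1, $\nu_aG_{\lambda_*}$ is thus within total variation $O(1/\Lambda)$ of $\sum_bM_{\lambda_*}(a,b)\nu_b$. Replacing $K$ by $P^s$ changes $\nu_aG_{\lambda_*}$ by at most $\tau^{-2}/\lambda_*=O(1/\Lambda)$. The mixing bound puts the resulting law within $O(\lambda_*\tau/s)=O(1/\Lambda)$ of $\pi$. **End of proof.**

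### c. Records, probes and classifiers

For $0\le i\le m-1$, set
$$\phi_i=(s\Lambda/\tau)^{2^{-i}},\qquad\lambda_i=\lambda_*/\phi_i,\qquad M_i=M_{\lambda_i},\qquad w_i=\Lambda^{-1/(i+2)}.$$
Then $\Lambda^{-2}=\lambda_0>\lambda_1>\dots>\lambda_*$.

For each $i$, the algorithm draws two objects once, all independently. One is a uniformly shifted grid of mesh $w_i$, a standard way to make rounding reproducible [21]. The other is a pairwise independent hash function with $B=100m^3$ values.

We assign *records* and *labels* to wells recursively.

- The level-$0$ record of $a$ is $\nu_a(f)$, rounded on grid $0$.
- The level-$i$ label of $a$ is the hash of its level-$i$ record. For a label $C$, we write $M_\lambda(a,C)$ for the sum over the wells that carry it.
- The level-$(i+1)$ record of $a$ consists of its level-$i$ record and of the $B$ numbers $\ln(M_i(a,C)+\phi_i)$, rounded on grid $i+1$.

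With probability at least $0.99-o(1)$, no two distinct records of wells at the same level share a label, and every number being rounded is at least $\Lambda^{-3/4}$ from a cell boundary. We work on this event.

**Lemma 3.** For each $i\le m-1$ there is a *probe* with $\tilde O(\tau\phi_i)$ queries that, on input $X\sim\nu_a$, returns the level-$i$ record of $a$ with probability $1-o(1)$.

**Proof.** At level $0$, note that $|Kf(x)-\nu_a(f)|\le1-c_a(x)$, whose mean under $\nu_a$ is at most $\Lambda^{-2}$. Averaging $f$ over the endpoints of $\lceil\Lambda^3\rceil$ independent blocks from $X$ thus gives $\nu_a(f)$ to within $O(1/\Lambda)$, with probability $1-o(1)$. Rounding gives the record, at cost $\tilde O(s)$.

*The classifier.* Assume that the level-$i$ probe exists. From a state $y$, the level-$i$ classifier runs $\ell$ consecutive blocks, probes each endpoint and hashes the result. It outputs a label if that label occurs more than $2\ell/3$ times. Let $g_C(y)$ be the probability that it outputs $C$.

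Couple the run with the split chain. The coupling fails with probability at most $\ell\tau^{-2}$. Call a time *good* if the chain settles in a well at that time and the probe returns the record of that well. Given the past, each time is good with probability at least $9/10-o(1)$. By Hoeffding's inequality, more than $5\ell/6$ times are good, except with probability $\tau^{-3}$.

When this holds, any output is the label of a well in which the run settles. If the run settles in only one well, it outputs that well's label.

*Its law at a geometric time.* Apply the classifier at time $Z$ under $\mathbb P_a$, with $\lambda=\lambda_i$. After settling in $b$, the chain settles in $b$ again at each of the next $\ell$ times with probability at least $\theta=(1-\Lambda^{-2})^\ell=1-O(1/\Lambda)$.

Considering a settling at time $Z$ gives
$$\nu_aG_{\lambda_i}g_C\ge\theta\tilde M_{\lambda_i}(a,C)-O(\ell\tau^{-2}).$$
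Conversely, output $C$ requires a settling in $C$ during $(Z,Z+\ell]$. The first such settling is followed by one at time $Z+\ell$ with probability at least $\theta$. A settling in $C$ at time $Z+\ell$ has probability at most $(1-\lambda_i)^{-\ell}\tilde M_{\lambda_i}(a,C)$. With Lemma 2(1), the two bounds give
$$\nu_aG_{\lambda_i}g_C=(1+O(1/\Lambda))M_i(a,C)+O(\ell\tau^{-2}).$$

*The next probe.* The *experiment from $x$* draws $Z$, aborts if $Z>\ell/\lambda_i$, and otherwise runs $Z$ blocks followed by the classifier. It costs $\tilde O(\tau\phi_i)$ and outputs $C$ with probability
$$p_C(x)=G_{\lambda_i}g_C(x)+O(\tau^{-2}/\lambda_i).$$
All the additive errors above are $O(\phi_i/\Lambda)$. By Lemma 2(2), a state $X\sim\nu_a$ satisfies, with probability $1-o(1)$,
$$\ln(p_C(X)+\phi_i)=\ln(M_i(a,C)+\phi_i)+O(1/\Lambda)\quad\text{for all }C.\tag{2}$$
We call such a state *typical for $a$*.

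Amplitude estimation with $n=\lceil\Lambda/\sqrt{\phi_i}\rceil$ evaluates the left side of (2) to within $O(1/\Lambda)$. Rounding these values and calling the level-$i$ probe gives the level-$(i+1)$ record. The cost is $\tilde O(\tau\sqrt{\phi_i})=\tilde O(\tau\phi_{i+1})$. **End of proof.**

### d. Aggregation

Let $\mathcal P_i$ be the partition of the wells by their level-$i$ records. Then $\mathcal P_{i+1}$ refines $\mathcal P_i$.

Suppose $\mathcal P_{i+1}=\mathcal P_i$. Take the level-$(i+1)$ record of a class $C$, exponentiate its new entries, subtract $\phi_i$ and take positive parts. This gives numbers $\hat M(C,C')\ge0$ with
$$|\hat M(C,C')-M_i(a,C')|=O\big(w_{i+1}(M_i(a,C')+\phi_i)\big)\quad\text{for all }a\in C.\tag{3}$$

**Lemma 4.** Let $\hat M\geq0$ satisfy (3) for all classes, let $\lambda_*\le\lambda<\lambda_i$, and put $\rho=\lambda/\lambda_i$. For a class $C_0$, let $\hat z$ solve (1) on the classes with $q=(1-\rho)\hat M$, killing rates $\rho$, and $\beta=\rho\hat M(C_0,\cdot)$. Then, for every $a\in C_0$ and every class $C$,
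$$|\hat z_C-M_\lambda(a,C)|=O\big(w_{i+1}(M_\lambda(a,C)+\lambda_*/\lambda)\big).$$

**Proof.** The resolvent identity reads $M_\lambda=\rho M_i+(1-\rho)M_\lambda M_i$. Summing over classes shows that $z_C=M_\lambda(a,C)$ solves (1) with killing rates $\rho$ and $\beta=\rho M_i(a,\cdot)$. Its rate $q(C,C')$ is $1-\rho$ times the average of $M_i(b,C')$ over $b\in C$, with weights proportional to $M_\lambda(a,b)$. If $z_C=0$, any weights will do.

Inequality (3) is preserved by averaging. Apply Lemma 1 and use $\phi_i/\rho=\lambda_*/\lambda$. **End of proof.**

**Proof of Proposition 1.** *The partitions stabilize.* There is an $i\le m-2$ with $\mathcal P_{i+1}=\mathcal P_i$. If $\mathcal P_0$ has at least two classes, this follows by counting. Otherwise $i=0$ works, because $M_0$ is stochastic.

Suppose this equality holds for some $i<m-2$. By Lemma 4 with $\lambda=\lambda_{i+1}$, the numbers $\ln(M_{i+1}(a,C)+\phi_{i+1})$ vary by $O(w_{i+1})=o(w_{i+2})$ as $a$ ranges over a class. The next grid, which is independent, separates them with probability $o(1)$. By induction, we may assume $\mathcal P_{m-1}=\mathcal P_{m-2}$. From now on, $i=m-2$ and $w=w_{m-1}$.

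*Reading a class.* To *read* a run of the level-$i$ classifier, apply the level-$(i+1)$ probe to its $\ell$ states and take the majority. Call a run with output $C$ *sound* if:

- $C$ labels a class;
- reading returns the record of this class;
- one of the states of the run is typical for a well of this class.

Strengthen the notion of a good time by also requiring that the state be typical and that the second probe be correct. The argument of Lemma 3 is unchanged. If more than $5\ell/6$ times are good and more than $2\ell/3$ have label $C$, then more than $\ell/2$ have both properties, and the run is sound. So, from any state, the probability of an unsound run with an output is $O(\ell\tau^{-2})$.

*Exploration.* Run the classifier from the starting state. With probability $1-o(1)$, it settles in only one well and outputs a label $C_0$. Read this run.

Now take each state $x$ of each run that has been read, and each label $C'$ not yet read. Amplify the experiment from $x$ to search for a run with output $C'$, with threshold $w\phi_i/2$ and failure probability $1/\tau$. Read the run if one is found.

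There are at most $B^2\ell$ searches, and the total cost is $\tilde O(\tau\phi_{m-1})$. Each search inflates probabilities by at most $\tilde O(1/\phi_i)=\tilde O(\tau)$. Thus, with probability $1-o(1)$, all runs found are sound and no search above the threshold fails.

*Output.* Suppose $C$ was read and $C'$ was not. Then $p_{C'}(x)<w\phi_i/2$ for a state $x$ typical for some well of $C$. By (2), and because the wells of $C$ share a record, $M_i(a,C')=O(w\phi_i)$ for all $a\in C$. We may therefore set $\hat M(C,C')=0$ without violating (3).

The solution $\hat z$ of Lemma 4 with $\lambda=\lambda_*$ then vanishes on the unread classes, and can be computed from the records that were read. Output $\sum_C\hat z_C\hat f_C$, where $\hat f_C$ is the level-$0$ record of $C$. By Lemmas 4 and 2(3), the error is $O(w)=o(1)$. **End of proof.**

### e. The hard family

Put $r=m-1$ and $L=s-1$. Let $1/p=\lfloor c\tau\rfloor$, where $c>0$ is a small constant depending on $m$. Then $ps=O(\Lambda^{-3})$.

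*Types.* We first define a kernel $W$ on a small set of *types*. Start with wells $0,\dots,r$. For each ordered pair of adjacent wells, add a directed corridor of $L$ edges from the first to the second. Its $L-1$ interior vertices are new types.

From well $a$, the chain takes each outgoing corridor with probability $p_a$, and otherwise stays. Here $p_0=p_r=p/(2m)$, and $p_a=p/2$ for the other wells. Inside a corridor, the chain advances deterministically.

Under the stationary law $\omega$ of $W$, the flux $\omega(a)p_a$ is the same for all wells, and equals the mass of each corridor type. Hence
$$\omega(0)=\omega(r)=\frac m{3m-2}-O(ps)\in\Big(\frac13,\frac12\Big].$$
From any type, the chain is at $0$ at time $2m/p$ with probability $\Omega(1)$. Indeed, it suffices to leave each other well downwards within $1/p$ steps and then remain at $0$. So $W^t$ converges to $\omega$ in total variation as $O(e^{-\Omega(pt)})$.

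*Names.* Let $N=\tau^9$. A *colouring* $\sigma$ assigns a type to each *name* in $[N]$, with exactly $N_a=\tau^4$ names of each type $a\ne0$. The other $N_0$ names have type $0$, so nonzero types make up a fraction $O(\tau^{-4})$. Set
$$\eta_{\sigma,x}(y)=W(\sigma(x),\sigma(y))/N_{\sigma(y)},\qquad d=2mN_0\tau^{10}/p.$$
Each $d\,\eta_{\sigma,x}(y)$ is an integer multiple of $\tau^6$.

Call $F:[N]\times[d]\to[N]$ *balanced* if each row $F(x,\cdot)$ takes each value $y$ exactly $d\,\eta_{\sigma,x}(y)$ times. On $\mathbb S=[N]\times[d]$, let $P$ move from $(x,i)$ to $(F(x,i),i')$, with $i'$ uniform. The family $\mathcal H$ consists of these kernels, for all colourings and all balanced $F$. We implement $O_P$ with one query to $F$ and a Fourier transform.

**Proof of Proposition 2.** For each type $a$, let $\nu_a$ be uniform on $\sigma^{-1}(a)\times[d]$. Balance gives, for $j\ge2$,
$$P^j(z,\cdot)=\sum_bW^{j-1}(\sigma(F(z)),b)\,\nu_b.\tag{4}$$
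So $P$ is ergodic with $\pi=\sum_a\omega(a)\nu_a$, and its mixing time is at most $\tau$ when $c$ is small.

Take $K=P^s$ and $c_a(z)=W^{s-1}(\sigma(F(z)),a)$ for each well $a$. Both $\sum_ac_a$ and $\nu_a(c_a)$ are at least $1-ps$, so $P\in\mathcal M_m(s,\tau)$. The squared overlap of $|\pi\rangle$ with the uniform state is at least $\omega(0)N_0/N\ge1/3$.

For $j\ge2ms$, all entries of $P^j$ are positive. Call $(x,i)$ *resting* if $\sigma(x)=\sigma(F(x,i))$ is a well. The other states have stationary mass $O(ps)$.

Take a trajectory of $W$ between two wells, reverse it, and replace each corridor by the opposite one. Its stationary probability is unchanged, because $\omega(a)p_a$ is constant. By (4), $\pi(z)P^j(z,z')$ is therefore symmetric on pairs of resting states. This gives $\langle\pi|D_j|\pi\rangle\ge1-O(ps)$.

For the gap, apply Cauchy–Schwarz to closed paths and their reversals, and then use (4):
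$$\operatorname{Tr}D_j^k\le\operatorname{Tr}P^{jk}=\operatorname{Tr}W^{jk}.$$
Each corridor type contributes at most $p$ to the last trace, and the wells contribute at most $1+O(e^{-\Omega(pjk)})$. So the trace is at most $1.1$ for some even $k=O(\tau/j)$.

Also $\lambda_{\max}^k\ge1-O(kps)\ge0.9$ when $j\ge A_ms$ and $A_m$ is large. Every other eigenvalue $\lambda$ of $D_j$ then satisfies $|\lambda/\lambda_{\max}|^k\le2/9$. Hence $\gamma(Q_j)=\Omega(1/k)=\Omega(j/\tau)$. **End of proof.**

### f. Damped compressed oracles

Consider an algorithm with $n\le\tau$ queries. Draw $\sigma$ uniformly, and then a uniformly random balanced $F$.

*Independent entries.* In each row $x$, let $n_y$ be the balanced counts, and draw multinomial counts $n'_y$ with $d$ trials and law $\eta_{\sigma,x}$. For each $y$, erase $(n_y-n'_y)_+$ uniformly chosen occurrences of $y$. Refill the erased positions, in uniformly random order, so as to reach the counts $n'_y$.

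By permutation symmetry, the new entries are independent with law $\eta_{\sigma,x}$, given $\sigma$. Given $(\sigma,F)$, an entry of value $y$ changes with probability at most $n_y^{-1/2}\le\tau^{-3}$. By the hybrid argument [22], the final state changes by at most $2n\tau^{-3/2}=o(1)$ in expected norm. We may therefore assume that the entries of $F$ are independent given $\sigma$.

*Compression.* Purify $\sigma$ and $F$, and add a symbol $\bot$ to the register of each entry. The basis states of these registers are partial functions $\Gamma$, called databases.

Let $\mathsf C$ act on the entry at the query point $(x,i)$, controlled on $\sigma$. It exchanges $|\bot\rangle$ with $|\eta_{\sigma,x}\rangle$ and fixes their orthogonal complement. Changing basis by this exchange on every entry gives an exactly equivalent experiment. In it, the database starts empty and a query is $\mathsf{CUC}$. Here $\mathsf U$ adds or subtracts the database value in the answer register, and does nothing on $\bot$.

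Let $\mathsf C_0$ be the same exchange with the uniform distribution on $[N]$. It involves no colouring register. In either experiment, a query adds at most one entry to the database.

*The intertwiner.* View $\Gamma$ as a directed multigraph with edges $x\to\Gamma(x,i)$. It is a *forest* if it has no directed cycle and all in-degrees are at most one.

On a forest $\mathcal T$, let $\mathbb P_{\mathcal T}$ be the law of a type assignment $\alpha$ in which roots have type $0$ and types propagate along edges according to $W$. Let $|U_\alpha\rangle$ be the uniform superposition of the colourings that extend $\alpha$. For a fixed forest, these vectors are orthonormal.

A *damping* is a family of numbers $\chi_{\mathcal T}(\alpha)\in[0,1]$. We require that it equal $1$ on the empty forest, and that it be unchanged by renaming vertices or adding an isolated vertex. Define
$$|\varphi_{\mathcal T}\rangle=\sum_\alpha\sqrt{\mathbb P_{\mathcal T}(\alpha)}\,\chi_{\mathcal T}(\alpha)|U_\alpha\rangle,\qquad J|\Gamma\rangle=|\Gamma\rangle|\varphi_\Gamma\rangle,$$
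with $\varphi_\Gamma=0$ if $\Gamma$ is not a forest. Then $\|J\|\le1$ and $\mathsf UJ=J\mathsf U$. Finally, let
$$\Delta=\sup\big(\mathbb E_{\mathcal T'}(\chi_{\mathcal T'}-\chi_{\mathcal T})^2\big)^{1/2},$$
where the supremum is over all forests $\mathcal T$ and all $\mathcal T'$ obtained by attaching one new leaf.

**Lemma 5.** On databases with $O(\tau)$ entries, $\|\mathsf CJ-J\mathsf C_0\|=O(\Delta+\tau^{-3/2})$.

**Proof.** Both operators preserve the query point $(x,i)$ and the database $\Gamma$ away from that point. It suffices to bound the norm with these fixed. We may assume that $\Gamma$ is a forest, since $J$ vanishes otherwise.

Write $|\bot\rangle$ and $|y\rangle$ for the values of the queried entry. Let $\mathcal T$ be $\Gamma$, with $x$ added as an isolated root if it is absent. Since almost all names have type $0$, we have $\|\varphi_\Gamma-\varphi_{\mathcal T}\|=O(\tau^{-2})$.

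Call the $N'$ names outside $\mathcal T$ *fresh*, and let $|+\rangle$ be their uniform superposition. Let $\mathcal T'$ be $\mathcal T$ with a new leaf below $x$. We treat four orthogonal subspaces.

(i) *The vector $|\bot\rangle$.* Here $\mathsf C$ creates $|\eta_{\sigma,x}\rangle$. Restricting this state to fresh names, and renormalizing within each type, costs $O(\sqrt{\tau/\tau^4})$. For each $\alpha$ and each type $b$, the result is uniform over the pairs $(y,\sigma)$ with $\sigma$ extending $\alpha$, $y$ fresh and $\sigma(y)=b$. So, up to $O(\tau^{-3/2})$, the vector $\mathsf CJ|\bot\rangle$ equals
$$\sum_{\alpha,b}\sqrt{\mathbb P_{\mathcal T}(\alpha)W(\alpha(x),b)}\;\chi_{\mathcal T}(\alpha)\,\frac1{\sqrt{N'}}\sum_{y\text{ fresh}}|y\rangle|U_{\alpha,y\mapsto b}\rangle.$$
The vector $J|+\rangle$ is the same sum with $\chi_{\mathcal T'}(\alpha,b)$ in place of $\chi_{\mathcal T}(\alpha)$. The two differ by at most $\Delta$. Finally, $\mathsf C_0|\bot\rangle$ is within $O(\tau^{-4})$ of $|+\rangle$.

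(ii) *The vector $|+\rangle$.* Both $\mathsf C$ and $\mathsf C_0$ are unitary involutions. So (i) gives $\mathsf CJ|+\rangle\approx J|\bot\rangle\approx J\mathsf C_0|+\rangle$, with the same errors.

(iii) *Vectors $v=\sum_{y\text{ fresh}}v_y|y\rangle$ with $\sum_yv_y=0$.* Here $\mathsf C_0v=v$. Contracting $Jv$ with $\langle\eta_{\sigma,x}|$, controlled on $\sigma$, gives
$$\sum_\alpha\sqrt{\mathbb P_{\mathcal T}(\alpha)}\sum_b\frac{W(\alpha(x),b)\,\chi_{\mathcal T'}(\alpha,b)}{\sqrt{N_b}}\sum_yv_y|U_{\alpha,y\mapsto b}\rangle.$$
As $y$ varies, the unit vectors $|U_{\alpha,y\mapsto b}\rangle$ have equal nonnegative pairwise inner products. The innermost sum thus has norm at most $\|v\|$. Terms with distinct $\alpha$ are orthogonal, so the whole vector has norm at most $\tau^{-2}\|v\|$. Since $Jv$ has no $\bot$ component, $\mathsf C$ moves it by $O(\tau^{-2})\|v\|$.

(iv) *Vectors $v$ supported on the names in $\mathcal T$.* These names have mass $O(\tau^{-3})$ under every $\eta_{\sigma,x}$ and under the uniform law. So $\mathsf C$ moves $Jv$, and $\mathsf C_0$ moves $v$, by $O(\tau^{-3/2})\|v\|$. **End of proof.**

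**Lemma 6.** There is a damping with $\Delta=O(p\,(pL)^{-2^{-r}})$ such that $\mathbb P_{\mathcal T}(\alpha)\chi_{\mathcal T}(\alpha)=0$ whenever $\alpha$ takes the value $r$.

**Proof.** Let $u=(pL)^{2^{-r}}$ and $k_i=\lceil u^{2^i}/p\rceil$ for $1\le i\le r$. Then $k_r=L$ and $u^{2^i}\le pk_i\le2u^{2^i}$.

An edge is a *jump* if it goes from a well to a different type. Its *rank* is the number of jumps on the path from the root, up to and including it. The *height* $h_{\mathcal T}(e)$ is the number of edges in the longest directed path that begins with $e$. Set
$$\chi_{\mathcal T}=\prod_{i=1}^r\ \prod_{e\text{ jump of rank }i}\Big(1-\frac{h_{\mathcal T}(e)}{k_i}\Big)_+.$$
A vertex of type $r$ lies below at least $r$ complete corridors. The jump of rank $r$ above it therefore has height at least $L=k_r$, and $\chi_{\mathcal T}$ vanishes.

Now attach a leaf. Only the factors on the path from the root to that leaf can change. Let $e_1,e_2,\dots$ be the jumps of this path, and let $d_i$ count the edges from $e_i$ to the leaf, including $e_i$. Giving the new edge height $0$ in $\mathcal T$, we have
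$$h_{\mathcal T}(e_i)\ge d_i-1,\qquad h_{\mathcal T'}(e_i)=\max(h_{\mathcal T}(e_i),d_i).$$
So the factor of $e_i$ changes by at most $1/k_i$, and it vanishes in both forests if $d_i>k_i$. Changing the factors one at a time gives
$$|\chi_{\mathcal T'}-\chi_{\mathcal T}|\le\sum_{i=1}^r\frac1{k_i}\,\mathbf 1\{e_j\text{ exists and }d_j\le k_j\text{ for all }j\le i\}.$$
Given the types above it, an edge is a jump with probability at most $p$. By a union bound over positions, the $i$-th event has probability at most $\prod_{j\le i}pk_j\le2^iu^{2^{i+1}-2}$. Therefore
$$\Delta\le\sum_{i=1}^r\frac p{u^{2^i}}\,2^{i/2}u^{2^i-1}=O(p/u).$$
**End of proof.**

**Proof of Proposition 3.** Let $\psi_0$ be the final joint state when the algorithm is run with the oracle $\mathsf C_0\mathsf U\mathsf C_0$ and with $f=0$. The true experiment starts from $J$ applied to the initial state of this run.

(1) Use the damping of Lemma 6, and let $f_1(x,i)=\mathbf 1\{\sigma(x)=r\}$. In $\varphi_\Gamma$, a name of $\Gamma$ never has type $r$, and any other name has type $r$ with probability $O(\tau^{-4})$. So, on the image of $J$, a query to $f_1$ differs from a query to the zero function by $O(\tau^{-2})$.

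Apply Lemma 5 twice for each query to $F$. For both $f=0$ and $f=f_1$, the true final state is within $O(n(\Delta+\tau^{-3/2}))$ of the same vector $J\psi_0$. Since $\pi(f_1)\ge1/3$, an estimator distinguishes the two cases with constant advantage. Thus
$$n=\Omega(u/p)=\Omega\big(\tau(s/\tau)^{2^{1-m}}\big).$$

(2) Use $\chi=1$, for which $\Delta=0$. The final state is within $o(1)$ of $J\psi_0$. Measure the output, the database and the colouring of $J\psi_0$. A name in the database has depth at most $n$, so its type is nonzero with probability at most $np$. For any other name, this probability is $O(\tau^{-4})$.

Under $\pi$, nonzero types have mass at least $1/2$. A sampler therefore needs $np\ge1/4-o(1)$. Finally, by Proposition 2(1), a constant number of controlled approximate reflections applied to uniform superpositions would give such a sampler. **End of proof.**

### g. The additive reversibilization

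**Proof of Proposition 4.** Norms and variances are taken under $\pi$. For real $g$, put $\mathcal E(g)=\frac12\mathbb E_\pi(g(X_s)-g(X_0))^2$, where $X$ follows $P$. Let $g_a$ be a median of $g$ under $\nu_a$, and let $\tilde g(x)$ be the $g_a$ nearest to $g(x)$.

By Definition 1, a block started at $x$ changes $g$ by at least $|g(x)-\tilde g(x)|$ with probability at least $9/20-\tau^{-2}\ge1/4$. Hence
$$\|g-\tilde g\|^2\le8\mathcal E(g),\qquad\mathcal E(\tilde g)\le2\mathcal E(g)+4\|g-\tilde g\|^2\le34\mathcal E(g).$$

Let $t=\lceil\tau/s\rceil$. If $\pi(E)\le1/2$, then
$$\pi(E)/4\le\mathbb P_\pi(X_0\in E,\ X_{st}\notin E)\le t\,\mathcal E(\mathbf 1_E).$$
Passing to complements, $\operatorname{Var}\mathbf 1_E\le4t\,\mathcal E(\mathbf 1_E)$ for every set $E$.

Up to a constant, $\tilde g$ is a sum of fewer than $m$ terms $\delta_i\mathbf 1_{E_i}$, with $\delta_i\ge0$ and nested sets $E_i$. Along any transition, the increments of these terms have the same sign. Thus
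$$\operatorname{Var}\tilde g\le m\sum_i\delta_i^2\operatorname{Var}\mathbf 1_{E_i}\le4mt\,\mathcal E(\tilde g).$$
Cauchy–Schwarz gives $\mathcal E(g)\le s^2\langle g,(1-P)g\rangle_\pi$. Altogether,
$$\operatorname{Var}g=O(ms\tau)\,\langle g,(1-P)g\rangle_\pi.$$

Let $\mathcal D(x,y)=\sqrt{P(x,y)P^\star(y,x)}$ be the curved discriminant. By the last inequality, $(\mathcal D+\mathcal D^\dagger)/2$ has the eigenvector $|\pi\rangle$ with eigenvalue $1$, and its other eigenvalues are at most $1-\Omega(1/(ms\tau))$.

The hermitianization in Proposition 4 of [1], with its extra qubit in the state $|+\rangle$, encodes this matrix with $O(1)$ queries. The associated qubitized walk has phase gap $\Omega((ms\tau)^{-1/2})$. Phase estimation then gives the reflection at the stated cost [2, 23]. Measuring the reflection on copies of a warm start gives samples from $\pi$, and averaging $f$ over them gives the estimate. **End of proof.**
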